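# Sharp Local and Global Self-concordance of Barrier Functions Based on Kernel Functions

Claude

*Autonomous unpublished manuscript*

*Bai, Lesaja, Mansouri, Roos and Zangiabadi proved that barrier functions based on b-kernel functions are locally self-concordant for self-dual linear problems. For b-kernel functions ψ of class C³ we strengthen their theorem and extend it to self-dual semidefinite problems. In the linear case, and for every variance vector, our bound for the local parameter ν equals its worst-case value, and our bound for κ is within a factor $2\sqrt2$ of its worst-case value. Along the central path the complexity number is at most $(3\psi''(1)-\psi'''(1))\sqrt n/(2\psi''(1)^2)$. This value is attained, and every standard self-dual embedding of a linear problem reaches it up to a factor $1-6/n$. It is always smaller than the earlier bound, by an arbitrarily large factor for suitable ψ. If the barrier term of ψ is self-concordant, then the barrier function is globally self-concordant with the same constant; otherwise no constant serves for all problems. Finally, from the usual central starting point, the full-Newton step method needs $O(\sqrt n\log(n/\varepsilon))$ iterations for every fixed ψ, and a large-update damped Newton method needs $O(n^{3/4}\log^{3/2}n\,\log(n/\varepsilon))$ iterations for a suitable ψ depending on $n$.*

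**Keywords:** *Linear optimization, Semidefinite optimization, Interior-point method, Self-concordance, Kernel function, Polynomial complexity.*

**AMS Subject Classification:** 90C05, 90C22, 90C51.

## 1. Introduction

Two theories dominate the analysis of interior-point methods for linear optimization (LO) and semidefinite optimization (SDO). The first is the theory of self-concordant barrier functions of Nesterov and Nemirovskii [11]. It describes Newton's method by two parameters $\kappa$ and $\nu$, and gives iteration bounds proportional to the complexity number $\kappa\sqrt\nu$. The second is the theory of kernel functions, due to Peng et al. [14] and Bai et al. [2]. It lowered the bound for large-update methods from $O(n\log(n/\varepsilon))$ to $O(\sqrt n\log n\log(n/\varepsilon))$ without using self-concordance.

Bai et al. [3] connected the two theories. For self-dual LO problems and a class of so-called b-kernel functions, they bounded local versions $\kappa(x)$ and $\nu(x)$ of the two parameters. Along the central path this bounds the complexity number by a kernel-dependent multiple of $\sqrt n$, which is never below $\sqrt{n/3}$. They singled out the logarithmic barrier function as the only globally self-concordant one, and left open whether Newton's method can be analyzed for the others.

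The bounds in [3] come from a relaxation that ignores the skew-symmetry of the problem. Here we retain this information. For b-kernel functions $\psi$ of class $C^3$, and for self-dual problems in both LO and SDO, we prove the following.

1. We obtain bounds for $\nu(x)$ and $\kappa(x)$ that dominate those of [3] at every point (Theorem 5.2). Over all self-dual LO problems, the first is exact and the second is exact up to a factor $2\sqrt2$ (Theorem 5.3).
2. The local property becomes a global one if the univariate barrier term of $\psi$ is self-concordant, and its constant is inherited without loss. The condition is also necessary for a constant that is valid for all problems (Theorem 5.5).
3. The largest possible complexity number along the central path is exactly
$$\bar\gamma=\frac{3\psi''(1)-\psi'''(1)}{2\psi''(1)^2}\,\sqrt n .\tag{1}$$
For a suitable kernel function, depending on $n$, it is at most $3/2$ (Section 6).
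4. From the usual central starting point, the full-Newton step method of [3] needs $O(\sqrt n\log(n/\varepsilon))$ iterations for every fixed b-kernel function. This answers the open question. A large-update version with damped Newton steps needs $O(n^{3/4}\log^{3/2}n\log(n/\varepsilon))$ iterations for a suitable kernel function depending on $n$ (Section 7).

The last bound should be compared with the classical bound $O(n\log(n/\varepsilon))$ for damped Newton steps on the logarithmic barrier function (Gonzaga [6], den Hertog et al. [8]). It does not reach the bounds known for primal-dual directions, see [2, 14] and Ai and Zhang [1]. Jiang et al. [9] give a large-update method that recenters without Newton steps.

For SDO the closest result to item 2 that we know is due to Peña and Sendov [13]. They proved that self-concordance passes from a separable function to the associated spectral function of one symmetric matrix, with a loss of a factor at most 22. Faybusovich and Tsuchiya [5] and He et al. [7] treat trace functions under assumptions of operator monotonicity or operator convexity. Our barrier functions depend on the eigenvalues of a product of two matrices, and we make no such assumption. Their convexity can also be derived from Uhlmann's work on partial fidelities [16].

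Sections 2–4 contain the preliminaries. Section 5 contains the local and global bounds, Section 6 deals with the central path, and Section 7 with the algorithms. Section 8 closes with some remarks.

**Notations:**

The all-one vector is $e$, the unit vectors are $e_i$, and $I$ is the identity matrix. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The smallest and largest entries of a vector $v$ are $\underline v$ and $\overline v$. Divided differences of a function $f$ are written $f[t_1,t_2]$ and $f[t_1,t_2,t_3]$, with the usual limits at coinciding arguments. Intervals have positive length.

## 2. Self-concordance and Newton's Method

Let $F$ be a $C^3$ function with positive definite Hessian on an open convex set. As in [3], its local parameters are
$$\nu(x)=\max_{h\ne0}\frac{(\nabla F(x)[h])^2}{\nabla^2F(x)[h,h]},\qquad \kappa(x)=\max_{h\neq0}\frac{|\nabla^3F(x)[h,h,h]|}{2(\nabla^2F(x)[h,h])^{3/2}},$$
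and its local complexity number is $\gamma(x)=\kappa(x)\sqrt{\nu(x)}$. We call $F$ *$K$-self-concordant* if it tends to infinity at the boundary of its domain and $\kappa(x)\le K$ everywhere. If $\nu(x)$ is bounded as well, then $F$ is a *self-concordant barrier function*.

Let $\Delta x$ be the Newton step for $F$ at $x$, and let $\lambda=\lambda(x)=(\nabla^2F(x)[\Delta x,\Delta x])^{1/2}$ be the Newton decrement. We need two classical facts. We include the standard proof of the first, to make clear that it only involves one segment.

**Lemma 2.1.** *Suppose that the segment from $x$ to $x+\Delta x$ lies in the domain, that $\kappa(y)\le\kappa$ on this segment, and that $\kappa\lambda<1$. Then $\lambda(x+\Delta x)\le\kappa\lambda^2/(1-\kappa\lambda)^2$.*

**Proof.** Let $H_t$ be the Hessian at $x+t\Delta x$, and $\|\cdot\|_t$ its norm. A symmetric trilinear form on a Euclidean space has the same norm as its cubic form [11, Appendix 1]. Hence $|\frac{d}{dt}\|h\|_t^2|\le2\kappa\|\Delta x\|_t\|h\|_t^2$. For $h=\Delta x$ this gives $\|\Delta x\|_t\le\lambda/(1-t\kappa\lambda)$. A second integration gives
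$$(1-t\kappa\lambda)^2H_0\preceq H_t\preceq(1-t\kappa\lambda)^{-2}H_0 .$$
The new gradient is $\int_0^1(H_t-H_0)\Delta x\,dt$, so its $H_0^{-1}$-norm is at most $\kappa\lambda^2/(1-\kappa\lambda)$. Passing to the $H_1^{-1}$-norm costs a factor $1/(1-\kappa\lambda)$. □

**Lemma 2.2** (Nesterov [10, Theorem 4.1.12], applied to $K^2F$). *If $F$ is $K$-self-concordant, then the point $x+\Delta x/(1+K\lambda)$ lies in the domain, and the step to it decreases $F$ by at least*
$$\frac{K\lambda-\log(1+K\lambda)}{K^2}\ge\frac{\lambda^2}{2(1+K\lambda)} .$$

## 3. The Self-dual Problem

Fix $n\ge2$ and a partition of $\{1,\dots,n\}$ into blocks. Let $\mathbb V$ be the space of symmetric matrices that are block diagonal for this partition. Let $C\in\mathbb V$, and let $M:\mathbb V\to\mathbb V$ be linear and skew-symmetric, that is, $\langle H,M(H)\rangle=0$ for all $H$. We consider the problem
$$\min\{\langle C,X\rangle:\ X\in\mathbb V,\ X\succeq0,\ S(X):=M(X)+C\succeq0\}.\tag{SP}$$
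We assume that $\mathcal P^0=\{X\in\mathbb V:X\succ0,\ S(X)\succ0\}$ is nonempty, and often write $S$ for $S(X)$. By skew-symmetry, $\langle C,X\rangle=\langle X,S\rangle\ge0$ for feasible $X$. A point $X\in\mathcal P^0$ with $XS=\mu I$ is called a *$\mu$-center*. These points form the central path.

If all blocks have size one, then (SP) is an *LO problem*, and we use lower-case letters for the diagonals. The problem in [3] is the standard self-dual embedding of Roos et al. [15, Part I]. It is the LO problem in which, in addition, $c=ne_n$ and $s(e)=e$.

## 4. Barrier Functions Based on b-Kernel Functions

Following [3], a *b-kernel function* is a function
$$\psi(t)=\frac{t^2-1}2+\psi_b(t),\qquad t>0,$$
with $\psi(1)=\psi'(1)=0$ and $\psi(t)\to\infty$ as $t\downarrow0$, whose *barrier term* $\psi_b$ satisfies
$$\psi_b'<0,\qquad\psi_b''>0,\qquad\psi_b'''<0 .$$
We assume throughout that $\psi$ is such a function and that $\psi'''$ is continuous. We use the positive functions
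$$m=-\psi_b',\qquad\alpha=\psi_b'',\qquad A=-\psi_b'''=-\psi''',\qquad\beta(t)=\frac{m(t)}t,\qquad\xi=\alpha+\beta .$$
The functions $\alpha,\beta,\xi$ are decreasing, and $\beta(t)\to0$ as $t\to\infty$. Also $m(1)=1$, $\xi(1)=\psi''(1)$ and $\xi'(t)=-A(t)-\xi(t)/t$. We extend $m$ to negative arguments by $m(-t)=-m(t)$.

For $X\in\mathcal P^0$ and $\mu>0$, the *variance vector* $v$ consists of the square roots of the eigenvalues of $XS/\mu$, listed block by block. Since $\mu\|v\|^2=\langle C,X\rangle$, we may define
$$\Psi_\mu(X):=2\sum_{i=1}^n\psi(v_i)=\frac{\langle C,X\rangle}\mu+\Psi(X),\qquad\Psi(X):=2\sum_{i=1}^n\psi_b(v_i)-n .$$
The function $\Psi_\mu$ is nonnegative, vanishes only when $v=e$, and tends to infinity at the boundary of $\mathcal P^0$. As in [3], the symbols $\nu(X)$, $\kappa(X)$ and $\gamma(X)$ refer to $\Psi$, for the given $\mu$. Note that $\Psi$ and $\Psi_\mu$ have the same second and third derivatives.

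For LO problems, the main result of [3] is
$$\nu(x)\le2\sum_{i=1}^n\frac{m(v_i)^2}{\alpha(v_i)},\qquad\kappa(x)\le\max_i\frac{A(v_i)\,\alpha(v_i)^{-3/2}}{\sqrt2\,\varphi(v_i)\sqrt{3-\varphi(v_i)}},\tag{2}$$
where $\varphi=\min\{2,\,mA/(\alpha\xi)\}$.

## 5. Local and Global Self-concordance

### 5.1. The Directional Derivatives

Fix $X\in\mathcal P^0$ and put $V=\operatorname{diag}(v)$. Write $X^{1/2}SX^{1/2}=\mu OV^2O^T$ with $O$ orthogonal and block diagonal. Then $G=X^{1/2}O(\sqrt\mu V)^{-1/2}$ gives the Nesterov–Todd scaling [12],
$$G^{-1}XG^{-T}=G^TSG=\sqrt\mu\,V.\tag{3}$$
For a direction $H\in\mathbb V$ we define
$$D_X=\frac{G^{-1}HG^{-T}}{\sqrt\mu},\quad D_S=\frac{G^TM(H)G}{\sqrt\mu},\quad P=\frac{D_X+D_S}2,\quad R=\frac{D_X-D_S}2 .$$
Skew-symmetry gives $\langle D_X,D_S\rangle=0$, whence
$$\|P\|^2=\|R\|^2=\tfrac14\left(\|D_X\|^2+\|D_S\|^2\right).\tag{4}$$
In particular, $H\mapsto P$ is a linear bijection of $\mathbb V$. For LO, the first equality in (4) was noticed in [3], but it was dropped in the derivation of (2).

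The derivatives of $\Psi$ involve the positive numbers
$$\alpha_{ij}=-m[v_i,v_j],\qquad\beta_{ij}=m[v_i,-v_j]=\frac{m(v_i)+m(v_j)}{v_i+v_j},$$
$$a_{ijk}=m[v_i,v_j,v_k],\qquad b_{ijk}=-m[v_i,v_j,-v_k]=\frac{\alpha_{ij}+\beta_{jk}}{v_i+v_k}.$$
By the mean value theorem, and since $\beta_{ij}$ is a weighted mean of $\beta(v_i)$ and $\beta(v_j)$,
$$\alpha(\overline v)\le\alpha_{ij}\le\alpha(\underline v),\qquad\beta(\overline v)\le\beta_{ij}\le\beta(\underline v).\tag{5}$$

**Lemma 5.1.** *The function $\Psi$ is of class $C^3$ on $\mathcal P^0$, and*
$$\nabla\Psi(X)[H]=-2\sum_im(v_i)P_{ii},\tag{6}$$
$$\nabla^2\Psi(X)[H,H]=2\sum_{i,j}\left(\alpha_{ij}P_{ij}^2+\beta_{ij}R_{ij}^2\right),\tag{7}$$
$$\nabla^3\Psi(X)[H,H,H]=-4\sum_{i,j,k}\left(a_{ijk}P_{ij}P_{jk}P_{ki}+3b_{ijk}P_{ij}R_{jk}R_{ki}\right).\tag{8}$$

**Proof.** First replace $\psi_b$ by an even polynomial $\phi$, and $m$ by $-f$, where $f=\phi'$. The matrix $(X+tH)S(X+tH)/\mu$ is similar to $(V+tD_X)(V+tD_S)$. So, for small $t$, the entries of the variance vector of $X+tH$ and their negatives are the eigenvalues of
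$$\begin{pmatrix}0&V+tD_X\\V+tD_S&0\end{pmatrix}.$$
Conjugation by $\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$ turns this matrix into $\Lambda+tE$, where
$$\Lambda=\begin{pmatrix}V&0\\0&-V\end{pmatrix},\qquad E=\begin{pmatrix}P&-R\\R&-P\end{pmatrix}.$$
Hence $\Psi(X+tH)+n=\operatorname{tr}\phi(\Lambda+tE)$, and the derivative of this function is $\operatorname{tr}(f(\Lambda+tE)E)$. Let $\ell_1,\dots,\ell_{2n}$ be the diagonal entries of $\Lambda$. Expanding each monomial of $f$ gives the formula of Daleckii and Krein (cf. Bhatia [4]), which for polynomials does not need $E$ to be symmetric:
$$\operatorname{tr}(f(\Lambda+tE)E)=\sum_if(\ell_i)E_{ii}+t\sum_{i,j}f[\ell_i,\ell_j]E_{ij}E_{ji}+t^2\sum_{i,j,k}f[\ell_i,\ell_j,\ell_k]E_{ij}E_{jk}E_{ki}+O(t^3).$$
Since $f$ is odd, each term is unchanged when all its indices are moved to the opposite half of $\Lambda$. In the second sum, the sign pattern $(+,+)$ contributes $\alpha_{ij}P_{ij}^2$, and $(+,-)$ contributes $\beta_{ij}R_{ij}^2$. In the third sum, $(+,+,+)$ contributes $-a_{ijk}P_{ij}P_{jk}P_{ki}$, and each of the three rotations of $(+,+,-)$ contributes $-b_{ijk}P_{ij}R_{jk}R_{ki}$. This gives (6)–(8) for $\phi$.

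Now take a closed ball in $\mathcal P^0$. On it all $v_i$ lie in a compact interval $J\subset(0,\infty)$. By (3), $G$ and $G^{-1}$ are bounded there, so $\|P\|+\|R\|=O(\|H\|)$ uniformly. Approximating $u\mapsto\psi_b(\sqrt u)$ by polynomials, we obtain even polynomials that converge to $\psi_b$ in $C^3(J)$. The corresponding coefficients in (6)–(8) converge uniformly. So the approximating functions, which are polynomials in $X$, converge uniformly on the ball together with their first three derivatives. The lemma follows. □

From (4), (5) and (7) we obtain
$$2\xi(\overline v)\|P\|^2\le\nabla^2\Psi(X)[H,H]\le2\xi(\underline v)\|P\|^2.\tag{9}$$
Thus the Hessian is positive definite. We will also use repeatedly that, by the Cauchy–Schwarz inequality, any three matrices satisfy
$$\sum_{i,j,k}|Y_{ij}Y'_{jk}Y''_{ki}|\le\|Y\|\,\|Y'\|\,\|Y''\|.\tag{10}$$

### 5.2. Bounds for $\nu(X)$ and $\kappa(X)$

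Because of (4), we may move weight between $P$ and $R$ in the Hessian. For every real $\sigma$,
$$\nabla^2\Psi(X)[H,H]=2\sum_{i,j}\left((\alpha_{ij}-\sigma)P_{ij}^2+(\beta_{ij}+\sigma)R_{ij}^2\right).\tag{11}$$
We call $\sigma$ *admissible* if $-\beta(\overline v)<\sigma<\alpha(\overline v)$. All weights in (11) are then positive. For a block $B$ and an admissible $\sigma$, let
$$K_1(B,\sigma)=\max_{i,j,k\in B}\frac{a_{ijk}}{\sqrt{(\alpha_{ij}-\sigma)(\alpha_{jk}-\sigma)(\alpha_{ki}-\sigma)}},$$
$$K_2(B,\sigma)=\max_{i,j,k\in B}\frac{b_{ijk}}{\sqrt{(\alpha_{ij}-\sigma)(\beta_{jk}+\sigma)(\beta_{ki}+\sigma)}} .$$
We further define
$$\Gamma(K_1,K_2)=\max_{\substack{y,z\ge0\\y^2+z^2=1}}\frac{K_1y^3+3K_2yz^2}{\sqrt2}=\begin{cases}\sqrt{2K_2^3/(3K_2-K_1)},&K_1\le2K_2,\\ K_1/\sqrt2,&K_1\ge2K_2.\end{cases}$$
The second equality follows by substituting $z^2=1-y^2$ and differentiating. The function $\Gamma$ is nondecreasing in both arguments, and $\Gamma(K,K)=K$.

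**Theorem 5.2.** *For every $X\in\mathcal P^0$ and $\mu>0$,*
$$\nu(X)\le\bar\nu(v):=2\sum_{i=1}^n\frac{m(v_i)^2}{\alpha(v_i)+\beta(\overline v)},$$
$$\kappa(X)\le\bar\kappa(v):=\inf_{\sigma\text{ admissible}}\ \max_B\ \Gamma\big(K_1(B,\sigma),K_2(B,\sigma)\big).$$

**Proof.** Taking $\sigma=-\beta(\overline v)$ in (11) and using (5), we get
$$\nabla^2\Psi(X)[H,H]\ge2\sum_i(\alpha(v_i)+\beta(\overline v))P_{ii}^2 .$$
The first bound now follows from (6) and the Cauchy–Schwarz inequality.

Next, fix an admissible $\sigma$, and let $\Gamma^*$ be the corresponding maximum over the blocks. Put
$$y_B^2=\sum_{i,j\in B}(\alpha_{ij}-\sigma)P_{ij}^2,\qquad z_B^2=\sum_{i,j\in B}(\beta_{ij}+\sigma)R_{ij}^2 .$$
Only triples within one block contribute to (8). Applying (10) to the weighted blocks of $P$ and $R$ gives
$$|\nabla^3\Psi(X)[H,H,H]|\le4\sum_B\left(K_1(B,\sigma)y_B^3+3K_2(B,\sigma)y_Bz_B^2\right)\le4\sqrt2\,\Gamma^*\sum_B(y_B^2+z_B^2)^{3/2}.$$
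The last sum is at most $(\sum_B(y_B^2+z_B^2))^{3/2}$. So, by (11), the right-hand side is at most $2\Gamma^*(\nabla^2\Psi(X)[H,H])^{3/2}$. □

For an LO problem the blocks are singletons $\{i\}$, and
$$K_1=\frac{A(v_i)}{2(\alpha(v_i)-\sigma)^{3/2}},\qquad K_2=\frac{\xi(v_i)}{2v_i(\beta(v_i)+\sigma)\sqrt{\alpha(v_i)-\sigma}}.$$
For $\sigma=0$ we have $K_1/K_2=mA/(\alpha\xi)$, and $\Gamma(K_1,K_2)$ is the expression in (2). So $\bar\kappa(v)$ never exceeds the earlier bound for $\kappa(x)$, while $\bar\nu(v)$ is always strictly below the earlier bound for $\nu(x)$.

### 5.3. Sharpness of the Bounds

In the LO case we need a supply of problems. Let $v>0$, and let $p,r\in\mathbb R^n$ satisfy $\|p\|=\|r\|$ and $h:=p+r\ne0$. The vector $h'=p-r$ is orthogonal to $h$. Put
$$M=\frac{h'h^T-hh'^T}{\|h\|^2},\qquad c=v-Mv,\qquad x=v,\qquad\mu=1.\tag{12}$$
Then $s(x)=v$, we may take $G=I$, and $Mh=h'$. So $x$ has variance vector $v$, and the direction $h$ gives $P=\operatorname{diag}(p)$ and $R=\operatorname{diag}(r)$.

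**Theorem 5.3.** *Fix $v>0$. Over all LO problems (SP) and all points with variance vector $v$, the maximum of $\nu(x)$ is $\bar\nu(v)$, and the supremum of $\kappa(x)$ is at least $\bar\kappa(v)/(2\sqrt2)$.*

**Proof.** Let $v_j=\overline v$. In (12) take $p_i=m(v_i)/(\alpha(v_i)+\beta(\overline v))$ and $r=\|p\|e_j$. Then (6) and (7) give $-\nabla\Psi(x)[h]=\nabla^2\Psi(x)[h,h]=\bar\nu(v)$. This proves the first claim.

For the second, take the admissible value $\sigma=(\alpha(\overline v)-\beta(\overline v))/2$. The two weights of index $j$ in (11) are then equal, and no weight is smaller. Let $i$ be an index for which $\Gamma$ takes its largest value $\Gamma^*\ge\bar\kappa(v)$, and let $(y,z)$ attain the maximum in the definition of $\Gamma$. Put
$$p_i=\frac y{\sqrt{\alpha(v_i)-\sigma}},\qquad r_i=\frac z{\sqrt{\beta(v_i)+\sigma}} .$$
If $i\ne j$, put $p_j=r_i$ and $r_j=p_i$. If $i=j$, replace both $p_i$ and $r_i$ by their maximum. Let all other entries be zero.

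In both cases $p,r\ge0$ and $\|p\|=\|r\|$, so (12) applies. By (11), $\nabla^2\Psi(x)[h,h]\le4$. By (8), $-\nabla^3\Psi(x)[h,h,h]\ge4\sqrt2\,\Gamma^*$. Hence $\kappa(x)\ge\Gamma^*/(2\sqrt2)$. □

### 5.4. Global Self-concordance

We now eliminate the divided differences from the bound for $\kappa(X)$. Put $w=\alpha^{-1/2}$. Then $w'=A/(2\alpha^{3/2})$ is the local parameter $\kappa$ of the univariate function $\psi_b$. For an interval $J\subseteq(0,\infty)$ we define
$$K(J)=\sup_{t\in J}\ \max\left\{w'(t),\ \frac{w(t)}t,\ \frac1{m(t)w(t)}\right\}.$$
This number is finite if $J$ is compact. The next inequality is the main tool for SDO. It is proved by comparing the graph of $m$ with a hyperbola.

**Lemma 5.4.** *Let $K=K(J)<\infty$. For $t_1,t_2\in J$ and $t_3\in J\cup(-J)$,*
$$m[t_1,t_2,t_3]^2\le K^2\,\big|m[t_1,t_2]\,m[t_1,t_3]\,m[t_2,t_3]\big| .$$

**Proof.** Replacing $m$ by $K^2m$, we may assume that $K=1$. Then $w'\le1$, $w(t)\le t$ and $mw\ge1$ on $J$. By symmetry and continuity we may assume that $t_1<t_2$, and that either $t_3>t_2$ or $t_3<0$.

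Choose $t_0<t_1$ with $(t_1-t_0)(t_2-t_0)=-1/m[t_1,t_2]$. Then there is an $m_0$ such that
$$g(t)=m_0+\frac1{t-t_0}$$
agrees with $m$ at $t_1$ and $t_2$. Since $m'=-1/w^2$, Rolle's theorem shows that $w(t)-(t-t_0)$ vanishes somewhere in $(t_1,t_2)$. This function is nonincreasing on $J$. Therefore $w(t_1)\ge t_1-t_0$, and $w(t)\le t-t_0$ for $t\in J$ with $t\ge t_2$. It follows that
$$t_0\ge t_1-w(t_1)\ge0,\qquad m_0\ge m(t_2)-\frac1{w(t_2)}\ge0 .$$
It also follows that $m'\le g'$, and hence $m\le g$, on $J\cap[t_2,\infty)$.

Put $x_k=t_k-t_0$ and $y=m(t_3)-m_0$, and define
$$N=x_3-x_1-x_2+x_1x_2y,\qquad d=1-x_3y,\qquad\Pi=(x_3-x_1)(x_3-x_2)>0 .$$
Direct computation gives
$$m[t_1,t_2]=-\frac1{x_1x_2},\qquad m[t_k,t_3]=\frac{x_ky-1}{x_k(x_3-x_k)}\quad(k=1,2),\qquad m[t_1,t_2,t_3]=\frac N{x_1x_2\Pi}.$$
So it suffices to show that $(1-x_1y)(1-x_2y)\Pi\ge N^2$. We have $(1-x_1y)(1-x_2y)=d+yN$ and $\Pi=x_3N+x_1x_2d$. Multiplying these gives
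$$(1-x_1y)(1-x_2y)\Pi-N^2=(x_1+x_2)\,dN+x_1x_2\,d^2 .$$
It remains to verify that $dN\ge0$.

If $t_3>t_2$, then $m(t_3)\le g(t_3)$ gives $d\ge0$, and the convexity of $m$ gives $N\ge0$. If $t_3=-u$ with $u\in J$, then $x_3\le-u$ and $y\le-m(u)$. Hence $N<0$, and $x_3y\ge um(u)\ge w(u)m(u)\ge1$ gives $d\le0$. □

**Theorem 5.5.** *Let $K_\psi=\sup_{t>0}|\psi_b'''(t)|/(2\psi_b''(t)^{3/2})$.*

*(a) If all $v_i$ lie in an interval $J$, then $\kappa(X)\le K(J)$.*

*(b) If $K_\psi<\infty$, then $\Psi$ and $\Psi_\mu$ are $K_\psi$-self-concordant on $\mathcal P^0$, for every problem (SP) and every $\mu>0$.*

*(c) For each $n\ge2$, the supremum of $\kappa(x)$ over all LO problems (SP) and all $x\in\mathcal P^0$ is at least $K_\psi/\sqrt2$. In particular, it is infinite if $\psi_b$ is not self-concordant.*

**Proof.** By Lemma 5.4, $K_1(B,0)\le K(J)$ and $K_2(B,0)\le K(J)$ for every block $B$. So (a) follows from Theorem 5.2.

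For (b) we show that $K((0,\infty))\le K_\psi$. By definition $0<w'\le K_\psi$. We have $w(t)\to0$ as $t\downarrow0$, because otherwise $\psi_b''$, and hence $\psi_b$, would be bounded near zero. Thus $w(t)\le K_\psi t$. Since $m$ is positive,
$$m(t)\ge\int_t^\infty\frac{du}{w(u)^2}\ge\int_0^\infty\frac{du}{(w(t)+K_\psi u)^2}=\frac1{K_\psi w(t)} .$$

For (c) use (12) with $v_1=t$, $v_2=T$, $p=e_1$ and $r=e_2$. This gives $\kappa(x)\ge A(t)/(2\alpha(t)+2\beta(T))^{3/2}$, which tends to $w'(t)/\sqrt2$ as $T\to\infty$. □

For LO, parts (a) and (b) could also be extracted from (2), although this was not observed in [3]. For SDO they rest on Lemma 5.4.

The theorem shows that the logarithmic kernel function is not the only one that yields a self-concordant barrier function. If $\psi_b$ is a self-concordant barrier function with parameters $(K,\nu_0)$, then by Theorems 5.2 and 5.5, $\Psi$ is one with parameters $(K,2n\nu_0)$. An example is $\psi_b(t)=-\frac23\log\frac{t(1+t)}2$, with $K=\sqrt{3/2}$ and $\nu_0=4/3$.

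## 6. The Complexity Number on the Central Path

At a $\mu$-center we have $v=e$, and the parameters can be found explicitly.

**Theorem 6.1.** *Let $X$ be a $\mu$-center of (SP), and let $\bar\gamma$ be as in (1). Then*
$$\nu(X)=\frac{2n}{\psi''(1)},\qquad\kappa(X)\le\frac{3\psi''(1)-\psi'''(1)}{(2\psi''(1))^{3/2}},\qquad\gamma(X)\le\bar\gamma .$$
*Equality holds if $M=0$. If $C$ has rank one, as in every standard self-dual embedding of an LO problem, then*
$$\left(1-\frac6n\right)\bar\gamma\le\gamma(X)\le\bar\gamma .$$

**Proof.** Write $\xi_0=\psi''(1)$ and $A_0=-\psi'''(1)$. For $v=e$, Lemma 5.1 and (4) give
$$\nabla\Psi[H]=-2\operatorname{tr}P,\qquad\nabla^2\Psi[H,H]=2\xi_0\|P\|^2,\qquad\nabla^3\Psi[H,H,H]=-2\left(A_0\operatorname{tr}P^3+3\xi_0\operatorname{tr}PR^2\right).$$
As $P$ runs through $\mathbb V$, the quotient that defines $\nu(X)$ is maximal for $P=I$, with value $2n/\xi_0$. By (4) and (10), both $|\operatorname{tr}P^3|$ and $|\operatorname{tr}PR^2|$ are at most $\|P\|^3$. This gives the bounds for $\kappa(X)$ and $\gamma(X)$. If $M=0$, then $R=P$, and $P=e_1e_1^T$ gives equality.

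Now let $C$ have rank one, and take $H=X$. Since $M(X)=S-C$, we have $D_X=I$ and $D_S=I-G^TCG/\sqrt\mu$. So $R$ has rank one and $P=I-R$. From $\langle D_X,D_S\rangle=0$ we get $\operatorname{tr}R=n/2$, which is the only nonzero eigenvalue of $R$. Hence $\|P\|=\|R\|=n/2$, and
$$-\operatorname{tr}P^3=\left(1-\frac6n+\frac4{n^2}\right)\|P\|^3,\qquad-\operatorname{tr}PR^2=\left(1-\frac2n\right)\|P\|^3 .$$
The lower bound follows. □

The bound for $\kappa(X)$ is attained by an LO problem, so it does not exceed the bound in (2). The value of $\nu(X)$ is $\alpha(1)/\xi(1)$ times the bound in (2). Thus $\bar\gamma$ is strictly smaller than the complexity bound of [3] for every b-kernel function. Table 1 compares the two for several kernel functions considered there.

**Table 1:** Complexity numbers on the central path, divided by $\sqrt n$

| $\psi_b(t)$ | $\psi''(1)$ | $-\psi'''(1)$ | bound in [3] | $\bar\gamma/\sqrt n$ |
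|---|---|---|---|---|
| $-\log t$ | $2$ | $2$ | $1.414$ | $1$ |
| $t^{-1}-1$ | $3$ | $6$ | $1.061$ | $0.833$ |
| $(t^{-2}-1)/2$ | $4$ | $12$ | $0.943$ | $0.75$ |
| $\frac{t^{1-q}-1}{q-1},\ q>1$ | $q+1$ | $q(q+1)$ | $\frac{q+1}{\sqrt2\,q}$ | $\frac{q+3}{2(q+1)}$ |
| $\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1),\ q\ge3$ | $2$ | $q+1$ | $\frac{q+1}2$ | $\frac{q+7}8$ |
| $\exp(t^{-1}-1)-1$ | $4$ | $13$ | $0.963$ | $0.781$ |
| $\frac6\pi\cot\frac{3\pi t}{4t+2}$ | $\frac73$ | $\frac{48+\pi^2}{18}$ | $1.248$ | $0.938$ |

The gap can be much larger than in the table. At $v=e$ we have $A/(\alpha^2\varphi)\ge\xi/\alpha>1$, so the complexity bound obtained from (2) always exceeds $\sqrt{n/3}$. The true value has no such lower limit.

**Corollary 6.2.** *For every $T>0$ there is a b-kernel function with $\bar\gamma\le3\sqrt n/(2T)$. For $T=\sqrt n$, the complexity number is at most $3/2$ at every $\mu$-center of every problem (SP).*

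**Proof.** Let
$$\alpha(t)=\frac1{2t^2}+T\exp\left(-\pi T^2\max\{t-1,0\}^2\right),$$
and define $\psi_b$ by $\psi_b'(t)=-\int_t^\infty\alpha$ and $\psi_b(1)=0$. The function $\alpha$ is positive and of class $C^1$, with $\alpha'<0$ and $\int_1^\infty\alpha=1$. Moreover $\psi_b(t)\to\infty$ as $t\downarrow0$. So we obtain a b-kernel function, with $\psi''(1)=T+\frac32$ and $\psi'''(1)=-1$. Substitution in (1) completes the proof. □

This corollary does not yield a method with fewer iterations. The function $\Psi$ changes with $\mu$, and a Newton step sees $\psi$ on a whole neighborhood of $1$. Both effects are taken into account in the next section.

## 7. Two Newton Methods

In this section we assume that $S(I)=I$, as in the standard embedding, and that $\varepsilon\in(0,1)$. Both methods start at $X=I$ and $\mu=1$. We denote the Newton step and the Newton decrement of $\Psi_\mu$ at $X$ by $\Delta X$ and $\lambda$.

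The derivative of $\langle X,S\rangle/\mu$ in the direction $H$ is $2\sum_iv_iP_{ii}$. So (6) gives $\nabla\Psi_\mu(X)[H]=2\sum_i\psi'(v_i)P_{ii}$. Now $\lambda^2$ is the maximum of $(\nabla\Psi_\mu[H])^2/\nabla^2\Psi[H,H]$, and $P$ ranges over all of $\mathbb V$. Hence (9) yields
$$\frac{2\|\psi'(v)\|^2}{\xi(\underline v)}\le\lambda^2\le\frac{2\|\psi'(v)\|^2}{\xi(\overline v)}.\tag{13}$$

### 7.1. Full Newton Steps

The first method is Algorithm 2.1 of [3], applied to $\Psi_\mu$.

> **Algorithm 7.1**
> **while** $2n\mu>\varepsilon$ **do**
> &emsp; $\mu:=(1-\theta)\mu$;
> &emsp; $X:=X+\Delta X$;
> **endwhile**

**Theorem 7.1.** *Let $L=4+\max_{|t-1|\le1/20}A(t)/\xi(t)$ and $\theta=1/(15L\sqrt n)$. Then Algorithm 7.1 is well defined. After at most*
$$\left\lceil15L\sqrt n\,\log\frac{2n}\varepsilon\right\rceil$$
*iterations it returns $X\in\mathcal P^0$ with $\langle C,X\rangle\le\varepsilon$.*

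**Proof.** Put $\xi_0=\psi''(1)$, $\delta=\|v-e\|$ and $J=[1-\frac1{5L},1+\frac1{5L}]\subseteq[0.95,1.05]$. On $J$ we have $A\le(L-4)\xi$ and $|\xi'|\le L\xi$. Consequently
$$0.8\,\xi_0\le\xi\le1.25\,\xi_0,\qquad0.75\,\xi_0\le\psi''\le1.25\,\xi_0\qquad\text{on }J .$$
Consider any point whose $v_i$ all lie in $J$. There
$$2a_{ijk}\le1.25(L-4)\xi_0,\qquad2b_{ijk}\le\xi(\underline v)/\underline v\le1.25\,\xi_0/0.95 .$$
By (4), (8) and (10), $|\nabla^3\Psi[H,H,H]|\le2.5L\xi_0\|P\|^3$. Together with (9) and (13) this gives
$$\kappa(X)\le\frac{5L}{8\sqrt{\xi_0}},\qquad0.9\sqrt{\xi_0}\,\delta\le\lambda\le2\sqrt{\xi_0}\,\delta.\tag{14}$$

We claim that $\delta\le1/(200L)$ at the start of each iteration. Initially $\delta=0$. The $\mu$-update divides $v$ by $\sqrt{1-\theta}\ge0.99$, and $1-\sqrt{1-\theta}\le\theta/1.99$. So after the update,
$$\delta\le\frac1{0.99}\left(\frac1{200L}+\frac{\theta\sqrt n}{1.99}\right)\le\frac1{25L}.$$

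For $H=\Delta X$, (9) and (14) give $\|P\|\le\lambda/\sqrt{1.6\,\xi_0}\le1.6\,\delta$. Hence $\|D_X\|,\|D_S\|\le3.2\,\delta$. For $0\le t\le1$, both $V+tD_X$ and $V+tD_S$ therefore lie between $(1-4.2\,\delta)I$ and $(1+4.2\,\delta)I$. The eigenvalues of their product lie between the squares of these numbers. Since $4.2\,\delta\le1/(5L)$, the whole Newton segment is in $\mathcal P^0$, and along it all $v_i$ stay in $J$.

So (14) holds on the segment, and Lemma 2.1 applies with $\kappa\lambda\le1/20$. The new decrement is at most $20\lambda/361$. Using (14) at both ends of the segment, the new value of $\delta$ is at most
$$\frac2{0.9}\cdot\frac{20}{361}\,\delta\le\frac\delta8\le\frac1{200L}.$$
This proves the claim.

After $k$ iterations $\mu=(1-\theta)^k\le\exp(-k\theta)$, which gives the iteration bound. On termination $\langle C,X\rangle=\mu\|v\|^2\le2n\mu\le\varepsilon$. □

The constant $L$ depends only on $\psi$. For instance, $L=4+20q/19$ for $\psi_b(t)=(t^{1-q}-1)/(q-1)$.

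### 7.2. Large Updates with Damped Newton Steps

Global self-concordance makes it possible to leave the neighborhood of the central path. For $q>1$ we take the mean of two barrier terms from Table 1,
$$\psi_b(t)=\frac12\left(\frac{t^{1-q}-1}{q-1}-\log t\right).\tag{15}$$
Here $\alpha(t)=\frac12(t^{-2}+qt^{-q-1})$, so that $A\le(q+1)\alpha/t$ and $1/t\le\sqrt{2\alpha}$. Thus $K_\psi\le(q+1)/\sqrt2$. By Theorem 5.5, $\Psi_\mu$ is $K$-self-concordant with $K=\sqrt2\,q$.

> **Algorithm 7.2**
> **while** $4n\mu>\varepsilon$ **do**
> &emsp; $\mu:=(1-\theta)\mu$;
> &emsp; **while** $\Psi_\mu(X)>\tau$ **do** $X:=X+\Delta X/(1+K\lambda)$ **endwhile**
> **endwhile**

The iteration count below follows the pattern of [2, 14], with Lemma 2.2 in place of their step size analysis.

**Theorem 7.2.** *Let $\psi_b$ be given by (15), and let $0<\theta<1$ and $1\le\tau\le n$. Then Algorithm 7.2 returns $X\in\mathcal P^0$ with $\langle C,X\rangle\le\varepsilon$ after at most*
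$$36\,q^{3/2}\left(\frac{4n}{1-\theta}\right)^{\frac{3q+1}{4q}}\left\lceil\frac1\theta\log\frac{4n}\varepsilon\right\rceil$$
*Newton steps. For fixed $\theta$ and $q=1+\log n$, this is $O(n^{3/4}\log^{3/2}n\,\log(n/\varepsilon))$.*

**Proof.** Since $\psi''\ge1$, we have $(t-1)^2\le2\psi(t)\le\psi'(t)^2$. With $g=\|\psi'(v)\|$ this gives
$$\|v-e\|^2\le\Psi_\mu(X)\le g^2 .$$
Before each $\mu$-update, and on termination, $\Psi_\mu(X)\le n$, and hence $\|v\|^2\le4n$. This gives the claimed accuracy. As $\psi_b$ is decreasing, the value of the barrier function after the update is at most
$$n+\frac\theta{1-\theta}\|v\|^2\le\frac{4n}{1-\theta}.$$

Now consider an inner iteration. There $\Psi_\mu(X)>1$, so $g>1$. For $t\le1$ we have $-\psi'(t)\ge(t^{-q}-1)/2$. Therefore $\underline v^{-q}\le1+2g\le3g$, which is also true if $\underline v>1$. It follows that
$$\xi(\underline v)=\underline v^{-2}+\frac{q+1}2\,\underline v^{-q-1}\le\frac{q+3}2(3g)^{\frac{q+1}q}\le18\,q\,g^{\frac{q+1}q}.$$
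With $\rho=(q-1)/(4q)$, (13) now gives
$$\lambda\ge\frac{g^{2\rho}}{3\sqrt q}\ge\frac{\Psi_\mu(X)^\rho}{3\sqrt q}.$$
In particular $K\lambda\ge\sqrt2/3$. By Lemma 2.2, the step is feasible and decreases $\Psi_\mu$ by at least
$$\frac{\lambda^2}{2(1+K\lambda)}\ge\frac{0.16\,\lambda}K\ge\frac{\Psi_\mu(X)^\rho}{27\,q^{3/2}} .$$
The function $t^{1-\rho}$ is concave, and $1-\rho>3/4$. So each step decreases the nonnegative quantity $\Psi_\mu^{1-\rho}$ by at least $1/(36q^{3/2})$. Hence each update is followed by at most $36q^{3/2}(4n/(1-\theta))^{1-\rho}$ steps. The number of updates is at most $\lceil\theta^{-1}\log(4n/\varepsilon)\rceil$, and the theorem follows. □

## 8. Conclusions

Keeping the identity $\|P\|=\|R\|$ leads to the exact worst-case complexity number on the central path. For LO it also determines both local parameters at every other point, $\nu$ exactly and $\kappa$ up to a factor $2\sqrt2$. Global self-concordance, with a constant valid for all problems, turns out to be a property of the univariate barrier term alone, in SDO as well as in LO.

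Some limitations remain. First, the examples in Theorems 5.3 and 5.5(c) use general cost vectors; for the standard embedding we proved sharpness only on the central path. Second, we have not optimized the constants in Theorem 7.1. Third, the exponent $3/4$ in Theorem 7.2 improves on the classical analysis of damped Newton steps, but not on the best primal-dual methods. We do not know whether it can be lowered to $1/2$.

## References

[1] Ai, W. and Zhang, S. (2005), An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM Journal on Optimization*, 16(2), 400–417.

[2] Bai, Y.Q., El Ghami, M. and Roos, C. (2004), A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization*, 15(1), 101–128.

[3] Bai, Y.Q., Lesaja, G., Mansouri, H., Roos, C. and Zangiabadi, M. (2012), Local self-concordance of barrier functions based on kernel-functions, *Iranian Journal of Operations Research*, 3(2), 1–23.

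[4] Bhatia, R. (1997), Matrix Analysis, Springer, New York.

[5] Faybusovich, L. and Tsuchiya, T. (2017), Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems, *Optimization Letters*, 11, 1513–1526.

[6] Gonzaga, C.C. (1991), Large step path-following methods for linear programming, Part I: barrier function method, *SIAM Journal on Optimization*, 1(2), 268–279.

[7] He, K., Saunderson, J. and Fawzi, H. (2025), Operator convexity along lines, self-concordance, and sandwiched Rényi entropies, arXiv:2502.05627.

[8] den Hertog, D., Roos, C. and Vial, J.-P. (1992), A complexity reduction for the long-step path-following algorithm for linear programming, *SIAM Journal on Optimization*, 2(1), 71–87.

[9] Jiang, S., Kyng, R. and Zöcklein, G. (2026), Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

[10] Nesterov, Y. (2004), Introductory Lectures on Convex Optimization: A Basic Course, Kluwer Academic Publishers, Boston.

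[11] Nesterov, Y. and Nemirovskii, A. (1994), Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia.

[12] Nesterov, Y. and Todd, M.J. (1997), Self-scaled barriers and interior-point methods for convex programming, *Mathematics of Operations Research*, 22(1), 1–42.

[13] Peña, J. and Sendov, H.S. (2007), A new class of self-concordant barriers from separable spectral functions, Preprint, Optimization Online.

[14] Peng, J., Roos, C. and Terlaky, T. (2002), Self-regular functions and new search directions for linear and semidefinite optimization, *Mathematical Programming*, 93, 129–171.

[15] Roos, C., Terlaky, T. and Vial, J.-P. (1997), Theory and Algorithms for Linear Optimization: An Interior Point Approach, John Wiley & Sons, Chichester.

[16] Uhlmann, A. (2000), On "partial" fidelities, *Reports on Mathematical Physics*, 45(3), 407–418.
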